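Claude

*Autonomous unpublished manuscript*

Research Article

# Averaging Can Destroy the Norm Convergence of Orbits of Nonexpansive Mappings in Hilbert Spaces

We determine when the Krasnosel'skii–Mann iteration with parameters $\lambda_n\in[0,1]$ inherits norm convergence, or convergence to compact sets, from the exact orbits of a nonexpansive mapping. In an infinite-dimensional Hilbert space, it does so for every mapping if and only if $\sum\lambda_n(1-\lambda_n)<\infty$. Moreover, there is a single nonexpansive $T$ such that $T^nx\to0$ in norm for every $x$, although each mapping $(1-\lambda)I+\lambda T$, $0<\lambda<1$, has an orbit with no convergent subsequence. In the same spaces, the proximal point algorithm with bounded steps $c_n$ inherits these properties from the semigroup of every maximal monotone operator if and only if $\sum c_n^2<\infty$.

## 1. Introduction

A basic question about the iterates of a nonexpansive mapping $T$ is whether their convergence survives small changes in the iteration. Butnariu, Reich, and Zaslavski [1] proved that if all exact orbits of $T$ converge, then so do all inexact orbits with summable errors. Pustylnik, Reich, and Zaslavski [2] extended this to orbits which converge to compact sets. They also showed that summability cannot be dropped, by choosing errors which push the orbit in an unfavorable direction.

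The most common modification of an orbit, however, is meant to improve convergence. It is the averaging procedure of Mann [3] and Krasnosel'skii [4],
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n,\qquad \lambda_n\in[0,1]. \tag{1.1}$$
In a Hilbert space, (1.1) converges weakly whenever $T$ has a fixed point and $\sum\lambda_n(1-\lambda_n)=\infty$ [5]. Its counterpart for a maximal monotone operator $A$ is the proximal point algorithm [6],
$$x_{n+1}=(I+c_nA)^{-1}x_n,\qquad c_n>0, \tag{1.2}$$
which is the implicit Euler scheme for $\dot w\in-Aw$. If all the exact orbits, or all the exact trajectories, converge in norm, must (1.1) and (1.2) do so too?

Without such a hypothesis, norm convergence may fail. Genel and Lindenstrauss [7] showed this for (1.1). Güler [8] showed it for (1.2), starting from Baillon's semigroup with a nonconvergent trajectory [9]. Later examples can be found in [10–12]. In the positive direction, Passty [13] and Sugimoto and Koizumi [14] transferred convergence from the semigroup to (1.2) when $\sum c_n^2<\infty$. Güler [8] removed this condition for subdifferentials of functions which attain their minimum; see also [15, 16]. To our knowledge, no example was known in which the exact dynamics converges in norm from every initial point and (1.1) or (1.2) does not.

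In the present paper we construct such examples and obtain exact criteria in infinite-dimensional Hilbert spaces. The iteration (1.1) always preserves norm convergence if and only if $\sum\lambda_n(1-\lambda_n)<\infty$ (Theorem 2.1). Thus every parameter sequence covered by the weak convergence theorem destroys the norm convergence of some mapping. For bounded steps, (1.2) always preserves norm convergence if and only if $\sum c_n^2<\infty$ (Theorem 2.2).

The sufficiency of both conditions is essentially known and is recalled in Section 2. Section 3 contains the main construction, from which necessity is derived in Sections 4 and 5. In Section 6, we show that one mapping, and one operator, serve for all constant parameters.

Our orbits are functions which travel along the real line. Averaging two translates of a function smooths it slightly. The mapping undoes this smoothing from time to time, so an averaged orbit keeps its shape and escapes to infinity. The sharpening leaves room for the mapping to shrink nearby functions which carry a thin spike, and this forces all exact orbits to zero. The use of Kirszbraun's theorem to realize a slowly moving, weakly null orbit goes back to [7].

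## 2. Convergence to compact sets

All spaces are real, and convergence refers to the norm unless stated otherwise. A sequence $\{x_n\}$ in a Hilbert space $H$ *converges to a compact set* if $\operatorname{dist}(x_n,F)\to0$ for some nonempty compact $F$. Equivalently, its range is totally bounded. We call solutions of (1.1) *averaged orbits* and solutions of (1.2) *proximal orbits*.

We use the following facts from [17]. If $R:H\to H$ is nonexpansive, then
$$\big\{\big(\tfrac12(x+Rx),\ \tfrac12(x-Rx)\big):x\in H\big\} \tag{2.1}$$
is the graph of a maximal monotone operator. Adding a bounded linear monotone operator preserves maximality. A maximal monotone $A$ defines a continuous semigroup $S(t)$ of nonexpansive self-mappings of $\overline{D(A)}$. If $\xi\in Ax$, then the trajectory $w(t)=S(t)x$ stays in $D(A)$, is $\|\xi\|$-Lipschitz, and satisfies $-\dot w\in Aw$ almost everywhere.

**Theorem 2.1.** *Let $H$ be an infinite-dimensional Hilbert space and let $\{\lambda_n\}_{n=0}^\infty\subset[0,1]$. The following are equivalent.*

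(a) $\sum\lambda_n(1-\lambda_n)<\infty$.

(b) *Whenever all orbits of a nonexpansive $T:H\to H$ converge to compact sets, so do all its averaged orbits.*

(c) *Whenever all orbits of a nonexpansive $T:H\to H$ converge, so do all its averaged orbits.*

**Theorem 2.2.** *Let $H$ be an infinite-dimensional Hilbert space and let $\{c_n\}_{n=0}^\infty\subset(0,\infty)$ be bounded. The following are equivalent.*

(a) $\sum c_n^2<\infty$.

(b) *Whenever all trajectories of a maximal monotone operator on $H$ are relatively compact, all its proximal orbits converge to compact sets.*

(c) *Whenever all trajectories of a maximal monotone operator on $H$ converge, so do all its proximal orbits.*

*Proof that* (a) *implies* (b) *and* (c) *in both theorems.* For (1.1) we follow [1, 2]. The residual $\|x_n-Tx_n\|$ is nonincreasing, because
$$\|x_{n+1}-Tx_{n+1}\|\le\|x_{n+1}-Tx_n\|+\|x_n-x_{n+1}\|=\|x_n-Tx_n\|.$$
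Let $l_i\in\{0,1\}$ be an integer nearest to $\lambda_i$. Then $|\lambda_i-l_i|\le2\lambda_i(1-\lambda_i)$, and induction gives, for $n>m$,
$$\|x_n-T^{\,l_m+\dots+l_{n-1}}x_m\|\le2\|x_0-Tx_0\|\sum_{i\ge m}\lambda_i(1-\lambda_i). \tag{2.2}$$

For (1.2), put $\xi_n=(x_n-x_{n+1})/c_n\in Ax_{n+1}$ and $t_n=\sum_{i<n}c_i$. Monotonicity gives $\langle\xi_{n+1}-\xi_n,\xi_{n+1}\rangle\le0$, so $\|\xi_n\|\le\|\xi_0\|$. Let $\bar x$ be the piecewise linear function with $\bar x(t_n)=x_n$. Fix $m\ge1$ and put $w(t)=S(t-t_m)x_m$. For $n\ge m$ and almost all $t\in(t_n,t_{n+1})$, monotonicity yields
$$\tfrac12\tfrac{d}{dt}\|\bar x-w\|^2\le\langle-\xi_n-\dot w,\bar x-x_{n+1}\rangle\le2\|\xi_0\|^2c_n.$$
Hence
$$\|x_n-S(t_n-t_m)x_m\|^2\le4\|\xi_0\|^2\sum_{i\ge m}c_i^2. \tag{2.3}$$

Under (a), the right-hand sides of (2.2) and (2.3) tend to zero as $m\to\infty$. So for every $\epsilon>0$, a tail of $\{x_n\}$ stays within $\epsilon$ of a sequence which is totally bounded in case (b) and convergent in case (c). Therefore $\{x_n\}$ is totally bounded or Cauchy, respectively. $\square$

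The converse implications follow from Theorems 4.1 and 5.1.

*Remark 2.3.* The results of [1, 2] only just fail to apply when $\lambda_n\equiv1/2$. Suppose that $T$ has a fixed point, and put $u_n=x_{n+1}-x_n$. The parallelogram law gives $\sum\|u_n\|^2<\infty$. We have $x_{n+2}-Tx_n=u_{n+1}-u_n$, and nonexpansivity gives $\|u_{n+1}-u_n\|^2\le\|u_n\|^2-\|u_{n+1}\|^2$. Thus $\{x_{2n}\}$ is an inexact orbit of $T$ whose errors $\gamma_n$ satisfy $\sum n\gamma_n^2<\infty$.

## 3. A family of travelling functions

Let $H=L^2(\mathbb R)$ and $(U_hg)(u)=g(u-h)$. Primes denote derivatives in space, and dots denote derivatives in time.

A *bump* is an even $C^1$ function which is nonincreasing on $[0,\infty)$ and vanishes outside $(-\frac12,\frac12)$. For bumps $g,\tilde g$, the function $k(h)=\langle U_hg,\tilde g\rangle$ is even, vanishes for $|h|\ge1$, and satisfies
$$k'(h)=\int_0^\infty g'(u)\big(\tilde g(u-h)-\tilde g(u+h)\big)\,du. \tag{3.1}$$
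Hence $hk'(h)\le0$. If $g'$ and $\tilde g'$ are negative on $(0,\frac12)$, then $hk'(h)<0$ for $0<|h|<1$.

Let $f$ vanish outside $[-\frac12,\frac12]$ and be a positive multiple of $\cos^6\pi u$ on this interval, with $\|f\|=1$. Then $f$ is a $C^5$ bump, and $\|f'\|\ge\pi$ by Wirtinger's inequality. Since
$$(\cos^6\pi u)''=30\pi^2\cos^4\pi u-36\pi^2\cos^6\pi u,$$
the function $f+df''$ is a bump for all small $d\ge0$. For integers $j\ge1$, put
$$q_j(u)=2^jf(4^ju),\qquad \phi_j=f+4^{-j}q_j,\qquad \psi_j=f+2^{-j}q_j. \tag{3.2}$$
We have $\|q_j\|=1$, $\|q_j'\|=4^j\|f'\|$, and $f'q_j'\ge0$. Consequently,
$$\|\phi_j'\|\le2\|f'\|,\qquad \langle\phi_j,\psi_j\rangle\le2,\qquad \langle\phi_j',\psi_j'\rangle\ge\pi^22^j. \tag{3.3}$$
Write $\phi_{j,d}=\phi_j+d\phi_j''$ and $k_{j,d}(h)=\langle U_h\phi_{j,d},\psi_j\rangle$.

**Lemma 3.1.** *There are numbers $B_j\ge3$ and a decreasing sequence $\delta_j>0$ such that $2^{-j}/\delta_j$ is an integer,*
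$$B_j\delta_j\le2^{-j},\qquad B_j\ge\max\big\{\|\phi_j\|,\dots,\|\phi_j^{(5)}\|,\ \|\psi_j'\|,\ 2^j\|\psi_j\|\big\}, \tag{3.4}$$
*and, for each $d\in[0,\delta_j]$, the function $\phi_{j,d}$ is a bump and*
$$\langle U_h\phi_j'',\psi_j\rangle+2^jk_{j,d}(h)\le2+B_j|hk_{j,d}'(h)|\qquad\forall h\in\mathbb R. \tag{3.5}$$

*Proof.* For $d=0$, the left-hand side of (3.5) is continuous, vanishes for $|h|\ge1$, and is negative at $h=0$ by (3.3). The set where it is at least $1$ is therefore a compact subset of $\{0<|h|<1\}$. On this set $|hk_{j,0}'(h)|$ is bounded away from zero. Thus, for all large $B_j$, inequality (3.5) holds for $d=0$ with $1$ in place of $2$. Fix such a $B_j\ge3$ satisfying the second condition in (3.4).

As $d\to0$, the functions $k_{j,d}$ and $k_{j,d}'$ converge uniformly to $k_{j,0}$ and $k_{j,0}'$, and all of them vanish outside $[-1,1]$. Also, $\phi_{j,d}$ is a sum of two bumps for small $d\ge0$. We may therefore take $\delta_j=2^{-j}/N_j$ with a sufficiently large integer $N_j$. $\square$

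Now fix a measurable function $\nu:[0,\infty)\to[0,1]$ with $\int_0^\infty\nu=\infty$. It will measure the smoothing caused by the iteration. Fix also an integer $J\ge1$ and set $\sigma=2^{-J}$. All constants in $O(\cdot)$ below are independent of $J$ and $\nu$.

We define a speed $v(t)>0$, a position $s(t)=\int_0^tv$, and two nonnegative functions $\mu(t)$ and $d(t)$, with $d(0)=0$. Time is divided into consecutive *stages* $j=J,J+1,\dots$. Stage $j$ starts with a speed which is at most $\delta_j/B_j^2$ and, for $j>J$, at most the final speed of the preceding stage. It consists of $2^{-j}/\delta_j$ *cycles*. Each cycle has the following two *phases*, taken to be closed on the left and open on the right.

*Coasting.* The speed is constant, $\mu=0$, and $\dot d=\nu v^2$. The phase ends when $d$ first reaches $\delta_j$, which happens because $\int^\infty\nu=\infty$.

*Braking.* If $v_0$ is the speed at the start of the phase, then
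$$\mu=\frac{v_0(1-e^{-B_j\delta_j})}{B_j^2},\qquad \dot v=-B_j\mu v,\qquad \dot d=-\mu. \tag{3.6}$$
The phase ends after time $\delta_j/\mu$, when $d$ returns to $0$.

During a braking phase the position advances by exactly $B_j$. For $t,\tilde t$ in this phase,
$$\frac{v_0}{2}\le v(t)\le v_0,\qquad \mu\le\frac{v_0\delta_j}{B_j},\qquad |v(t)-v(\tilde t)|=B_j\mu\,|s(t)-s(\tilde t)|. \tag{3.7}$$
In particular, its duration lies between $B_j/v_0$ and $2B_j/v_0$. A coasting phase lasts at least $\delta_j/v^2$. So every phase is longer than $2$, and the phases cover $[0,\infty)$. The speed is nonincreasing, and $s(t)$ increases strictly to infinity. Let $j(t)$ denote the stage containing $t$. By construction,
$$\int_{\text{stage }j}2^j\mu(t)\,dt=1,\qquad \sum_{\text{all cycles}}\delta_j=2\sigma. \tag{3.8}$$

A *state at time $t$* is a pair
$$P=U_{s(t)}g,\qquad V=-U_{s(t)}\big(v(t)g'+\mu(t)b\big) \tag{3.9}$$
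of one of the following two types:

(Y) $g=\phi_{j,d}$ and $b=\phi_j''$, where $0\le d\le\delta_j$;

(Z) $g=r\psi_j$ and $b=2^jg$, where $0\le r\le1$.

Here $j=j(t)$. In a coasting phase we also allow $j=j(t)-1$, provided that this is at least $J$. Setting $r=1$ for type (Y), we obtain from (3.4), (3.7), and the bound on the speed that
$$\|g-rf\|\le2^{1-j},\qquad \|P\|\le2,\qquad \|b\|\le B_j,\qquad \|V\|\le\delta_j. \tag{3.10}$$
For type (Y) we also have $\|g^{(i)}\|\le2B_j$ for $i\le3$, and $\|g'\|\le L:=2\|f'\|+1$.

The curve which our nonconvergent orbits will follow is
$$y(t)=U_{s(t)}\phi_{j(t),d(t)}. \tag{3.11}$$
It is $\delta_j$-Lipschitz in stage $j$, and it jumps by at most $2\cdot4^{-j}$ at the end of that stage. In a braking phase, with $g=\phi_{j,d(t)}$,
$$\|\ddot y\|=\|v^2g''+2v\mu\phi_j'''+B_j\mu vg'\|\le6B_jv_0^2. \tag{3.12}$$
As $t\to\infty$, we have $\|y(t)\|\to1$ and $y(t)\to0$ weakly. Hence $\|x-y(t)\|^2\to\|x\|^2+1$ for each $x\in H$, and the following assertion holds:

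(P) if $a_n\to\infty$ and $\limsup\|x_n-y(a_n)\|<1$, then $\{x_n\}$ has no convergent subsequence.

The next lemma shows that all the states are compatible with one another, up to an integrable defect.

**Lemma 3.2.** *There is a function $\varepsilon(t)\ge\sigma e^{-t}$ such that any states $(P,V)$ and $(\tilde P,\tilde V)$, at times $t$ and $\tilde t$, satisfy*
$$\langle P,V\rangle\le\varepsilon(t),\qquad \langle P-\tilde P,V-\tilde V\rangle\le\varepsilon(t)+\varepsilon(\tilde t). \tag{3.13}$$
*Moreover, $\hat\varepsilon(t):=\sup\{\varepsilon(\tau):\tau\ge0,\ |\tau-t|\le1\}$ satisfies $\int_0^\infty\hat\varepsilon=O(\sigma)$.*

*Proof.* Let $\chi(t)=1$ if $t$ belongs to a braking phase and $s(t)$ is within distance $1$ of the initial or final position of that phase. Otherwise let $\chi(t)=0$. Put
$$\varepsilon(t)=\sigma e^{-t}+\mu(t)\big(2L^2+2B_{j(t)}\chi(t)\big).$$
In a braking phase, $\{\chi=1\}$ consists of two intervals with lengths in $[1/v_0,2/v_0]$. By (3.7), the integral of the second term over the phase is at most $(2L^2+8)\delta_j$. This term is a positive combination of indicators of intervals of length at least $1$. Hence $\int\hat\varepsilon\le3\int\varepsilon=O(\sigma)$ by (3.8).

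The number $-\langle b,g\rangle$ equals $\langle\phi_j',g'\rangle$ for type (Y) and is nonpositive for type (Z). Since $\langle g,g'\rangle=0$,
$$\langle P,V\rangle=-\mu\langle b,g\rangle\le\mu L^2. \tag{3.14}$$
This proves the first inequality.

For the second, mark all quantities belonging to the second state with a tilde. Put $h=s-\tilde s$ and $k(h)=\langle U_hg,\tilde g\rangle$. Integration by parts gives
$$\langle P-\tilde P,V-\tilde V\rangle=-(v-\tilde v)k'(h)+\mu\langle U_sb,\tilde P-P\rangle+\tilde\mu\langle U_{\tilde s}\tilde b,P-\tilde P\rangle. \tag{3.15}$$
The speed is nonincreasing and $hk'(h)\le0$, so the first term equals $-|v-\tilde v|\,|k'(h)|$.

Suppose first that $t$ and $\tilde t$ do not lie in the same braking phase. If $\mu\ne0$ and $\chi(t)=0$, then $|h|\ge1$ and $\langle U_sb,\tilde P\rangle=0$. Thus (3.10) and (3.14) bound the second term of (3.15) by $\mu(L^2+2B_{j(t)}\chi(t))\le\varepsilon(t)$. In the same way, the third term is at most $\varepsilon(\tilde t)$.

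Suppose now that $t$ and $\tilde t$ lie in the same braking phase. Then $\tilde\mu=\mu$, and the first term of (3.15) equals $-\mu B_j|hk'(h)|$ by (3.7). It suffices to bound (3.15) by $4L^2\mu$.

If both states are of type (Z), the last two terms add up to $-\mu2^j\|P-\tilde P\|^2\le0$.

If both are of type (Y), these terms add up to
$$\mu\langle U_s\phi_j'-U_{\tilde s}\phi_j',\ P'-\tilde P'\rangle\le4L^2\mu.$$

In the remaining case we may assume that $g=\phi_{j,d}$ and $\tilde g=r\psi_j$. Then $k=rk_{j,d}$, and (3.15) equals
$$\mu r\Big(\langle U_h\phi_j'',\psi_j\rangle+2^jk_{j,d}(h)-B_j|hk_{j,d}'(h)|\Big)+\mu\langle\phi_j',g'\rangle-\mu2^j\|\tilde P\|^2.$$
By (3.5), this is at most $\mu(2+L^2)\le4L^2\mu$. $\square$

Let $G$ be the set of all vectors $P$ and $P+V$, where $(P,V)$ is a state, and let $C$ be its closed convex hull. The set $C$ is bounded and contains $0$. Define a positive nonincreasing function $\zeta$ on $\mathbb R$ by
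$$\zeta(u)=\sigma\quad(u\le-1),\qquad \zeta(s(t)-1)=\sigma e^{-t}\quad(t\ge0).$$
It acts on $H$ by multiplication. For a state at time $t$, we have $\zeta\le\varepsilon(t)$ on the support of $P$, and so
$$\|\zeta P\|\le2\varepsilon(t),\qquad \langle\zeta P,P\rangle\le4\varepsilon(t). \tag{3.16}$$

The last lemma of this section will give convergence from every initial point.

**Lemma 3.3.** *Let $\{w_n\}\subset H$ satisfy $\|w_n\|\to\rho$, $\|\zeta w_n\|\to0$, and $\operatorname{dist}(w_n,C)\to0$. Assume that*
$$\rho\le\|w_n-rU_{s(a)}f\|+\omega(a)\qquad\text{for all }n,\ a\ge0,\ r\in[0,1], \tag{3.17}$$
*where $\omega(a)\to0$ as $a\to\infty$. Then $\rho=0$.*

*Proof.* Suppose that $\rho>0$. A continuous linear functional has the same supremum on $G$ as on $C$. So there are $p_n\in G$ with $\liminf\langle w_n,p_n\rangle\ge\rho^2$.

Let $p_n$ come from a state at time $a_n$. It vanishes to the right of $s(a_n)+1$. Since $\|\zeta w_n\|\to0$, the sequence $w_n$ tends to zero in $L^2(-\infty,u)$ for every $u$. Therefore $a_n\to\infty$.

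Put $f_n=U_{s(a_n)}f$. By (3.10), $\|p_n-r_nf_n\|\to0$ for some $r_n\in[0,1]$. It follows that $\liminf\langle w_n,f_n\rangle\ge\rho^2$, and in particular $\rho\le1$. Taking $a=a_n$ and $r=\rho^2$ in (3.17), we obtain
$$\rho^2\le\limsup\|w_n-\rho^2f_n\|^2\le\rho^2-\rho^4,$$
which is impossible. $\square$

## 4. First example of nonconvergence: averaged orbits

**Theorem 4.1.** *Let $H$ be an infinite-dimensional Hilbert space, and let $\{\lambda_n\}\subset[0,1]$ satisfy $\sum\lambda_n(1-\lambda_n)=\infty$. Then there is a nonexpansive $T:H\to H$ such that $T^nx\to0$ for every $x\in H$, while some averaged orbit (1.1) has no convergent subsequence.*

It is enough to treat $H=L^2(\mathbb R)$. In general, we identify a closed subspace of $H$ with $L^2(\mathbb R)$ and compose with the orthogonal projection onto it. The proof uses two elementary lemmas.

**Lemma 4.2.** *Let $p_i\in H$, $p_i^*\in C$, and $\alpha_i\ge0$, $i\in\mathcal I$, satisfy*
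$$\|p_i^*-p_l^*\|^2\le\|p_i-p_l\|^2+\alpha_i+\alpha_l\qquad\forall i,l\in\mathcal I.$$
*Then there is a nonexpansive $R:H\to C$ such that $\|Rx-p_i^*\|^2\le\|x-p_i\|^2+\alpha_i$ for all $x\in H$ and $i\in\mathcal I$.*

*Proof.* Let $\{\mathbf e_i\}$ be the standard basis of $\ell^2(\mathcal I)$. The assignment $(p_i,\sqrt{\alpha_i}\,\mathbf e_i)\mapsto p_i^*$ is well defined and nonexpansive on a subset of $H\oplus\ell^2(\mathcal I)$. By the Kirszbraun–Valentine theorem [18], a nonexpansive mapping from a subset of one Hilbert space into another has a nonexpansive extension to the whole space. Compose this extension with the metric projection onto $C$, and restrict it to $H\oplus\{0\}$. $\square$

**Lemma 4.3.** *If nonnegative numbers satisfy $D_{n+1}\le(D_n^2+\alpha_n)^{1/2}+\beta_n$ for $n\ge0$, then*
$$D_n\le D_0+\Big(\sum_{i<n}\alpha_i\Big)^{1/2}+\sum_{i<n}\beta_i.$$

*Proof.* Use induction and the inequality $((p+q)^2+\alpha)^{1/2}\le(p^2+\alpha)^{1/2}+q$ for $p,q,\alpha\ge0$. $\square$

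*Proof of Theorem 4.1.* Put $t_n=\sum_{i<n}\lambda_i$, so that $t_n\to\infty$. Apply Section 3 with
$$\nu(t)=\tfrac12(1-\lambda_n),\qquad t_n\le t<t_{n+1}.$$
Our assumption says that $\int_0^\infty\nu=\infty$.

*Step 1: the mapping.* For $a\ge0$, $j=j(a)$, $r\in[0,1]$, and $t\in[a,a+1]$, put
$$Y_a(t)=U_{s(t)}\phi_{j,\,d(a)-\int_a^t\mu},\qquad Z_{a,r}(t)=r\exp\Big(-2^j\int_a^t\mu\Big)U_{s(t)}\psi_j. \tag{4.1}$$
The interval $[a,a+1]$ meets at most two phases, and it meets no braking phase of another stage.

The number $d(a)-\int_a^t\mu$ lies in $[0,\delta_j]$. This is clear unless the interval passes from coasting to braking. In that case $d(a)\ge\delta_j-v_0^2$ and $\int_a^t\mu\le v_0$, while $v_0^2+v_0\le\delta_j$.

Consequently, each curve $X$ in (4.1) is Lipschitz, $X(t)$ is the first component of a state at time $t$, and $\dot X(t)$ is its second component for almost all $t$. Put $\alpha(a)=2\int_a^{a+1}\varepsilon$. Integrating (3.13) along two such curves, which start at times $a$ and $\tilde a$, gives
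$$\|X(a+1)-\tilde X(\tilde a+1)\|^2\le\|X(a)-\tilde X(\tilde a)\|^2+\alpha(a)+\alpha(\tilde a),$$
$$\|X(a+1)\|^2\le\|X(a)\|^2+\alpha(a).$$

Apply Lemma 4.2 to all the triples $(X(a),X(a+1),\alpha(a))$ together with $(0,0,0)$. We obtain a nonexpansive $R:H\to C$ with $R0=0$. Define
$$Tx=(1-\zeta)Rx.$$
Then $T$ is nonexpansive and $T0=0$. By (3.16), every curve $X$ in (4.1) satisfies
$$\|Tx-X(a+1)\|\le\big(\|x-X(a)\|^2+\alpha(a)\big)^{1/2}+2\varepsilon(a+1)\qquad\forall x\in H. \tag{4.2}$$

*Step 2: all exact orbits converge.* Fix $a\ge0$ and $r\in[0,1]$. For $t\ge a$, put
$$r(t)=r\exp\Big(-\int_a^t2^{j(\tau)}\mu(\tau)\,d\tau\Big),\qquad z(t)=r(t)U_{s(t)}\psi_{j(t)}. \tag{4.3}$$
By (3.8), $z(t)\to0$. The curve $Z_{a+n,r(a+n)}$ starts at $z(a+n)$. It ends at $z(a+n+1)$, except when some stage $j$ ends in $(a+n,a+n+1]$, and then the discrepancy is at most $2^{1-j}$. By (4.2), we may apply Lemma 4.3 to $D_n=\|T^nx-z(a+n)\|$. This yields
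$$\lim_{n\to\infty}\|T^nx\|\le\|x-rU_{s(a)}f\|+\omega(a)\qquad\forall x\in H, \tag{4.4}$$
where
$$\omega(a)=\Big(2\int_a^\infty\hat\varepsilon\Big)^{1/2}+2\int_a^\infty\hat\varepsilon+5\cdot2^{-j(a)}\longrightarrow0\qquad(a\to\infty).$$

Now let $w_n=T^nx$. The norms $\|w_n\|$ decrease to a limit $\rho$, and (4.4), applied to each $w_n$, gives (3.17). Since $(1-\zeta)^2+\zeta^2\le1$,
$$\|w_{n+1}\|^2+\|\zeta Rw_n\|^2\le\|Rw_n\|^2\le\|w_n\|^2.$$
Hence $\|\zeta Rw_n\|\to0$. This number bounds both $\|\zeta w_{n+1}\|$ and $\operatorname{dist}(w_{n+1},C)$. By Lemma 3.3, $\rho=0$.

*Step 3: an averaged orbit follows $y$.* Let $x_0=y(0)$, define $x_n$ by (1.1), and put
$$D_n=\|x_n-y(t_n)\|,\qquad e_n=\|(1-\lambda_n)y(t_n)+\lambda_nY_{t_n}(t_n+1)-y(t_{n+1})\|.$$
By (4.2) and the concavity of the square root,
$$D_{n+1}\le\big(D_n^2+\lambda_n\alpha(t_n)\big)^{1/2}+2\lambda_n\varepsilon(t_n+1)+e_n. \tag{4.5}$$
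Both $\lambda_n\alpha(t_n)$ and $2\lambda_n\varepsilon(t_n+1)$ are at most $2\int_{t_n}^{t_{n+1}}\hat\varepsilon$, so their sums are $O(\sigma)$. To estimate $\sum e_n$, let $j=j(t_n)$ and consider three cases.

(i) *The interval $[t_n,t_n+1]$ lies in a coasting phase.* Write $\lambda=\lambda_n$, $g=\phi_{j,d(t_n)}$, and
$$\Delta_n=d(t_{n+1})-d(t_n)=\tfrac12\lambda(1-\lambda)v^2.$$
Then
$$e_n=\|(1-\lambda)U_{-\lambda v}g+\lambda U_{(1-\lambda)v}g-g-\Delta_n\phi_j''\|.$$
We use Taylor's formula in the form
$$\|U_hg-g+hg'-\tfrac12h^2g''\|\le\tfrac16|h|^3\|g'''\|. \tag{4.6}$$
The first-order terms cancel, and the second-order terms add up to $\Delta_ng''$. Therefore
$$e_n\le\Delta_n\big(\|g''-\phi_j''\|+\tfrac13v\|g'''\|\big)\le\Delta_n(B_j\delta_j+B_jv)\le2\Delta_n.$$
These indices contribute at most $2\delta_j$ per phase.

(ii) *The interval $[t_n,t_n+1]$ lies in a braking phase.* Here $Y_{t_n}=y$ on the interval, so $e_n$ is an error of linear interpolation. By (3.12), $e_n\le3B_jv_0^2\lambda_n$. The phase lasts at most $2B_j/v_0$, so these indices contribute at most $6B_j^2v_0\le6\delta_j$ per phase.

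(iii) *A phase ends in $(t_n,t_n+1]$.* We have
$$e_n\le\lambda_n\|Y_{t_n}(t_n+1)-Y_{t_n}(t_n)\|+\|y(t_{n+1})-y(t_n)\|.$$
This is at most $2\delta_j\lambda_n$, plus the jump of $y$ in $(t_n,t_{n+1}]$ if there is one. For a given endpoint, the corresponding $\lambda_n$ add up to at most $2$. So these indices contribute at most $4\delta_j$ per phase, apart from the jumps, whose sum is $O(\sigma)$.

By (3.8), $\sum e_n=O(\sigma)$. Lemma 4.3 and (4.5) now give $\sup_nD_n=O(\sqrt\sigma)$. If $J$ was chosen large enough, then
$$\|x_n-y(t_n)\|\le\tfrac14,\qquad n=0,1,\dots. \tag{4.7}$$
Assertion (P) completes the proof. $\square$

## 5. Second example of nonconvergence: proximal orbits

**Theorem 5.1.** *Let $H$ be an infinite-dimensional Hilbert space, and let $\{c_n\}\subset(0,\infty)$ be bounded, with $\sum c_n^2=\infty$. Then there is a maximal monotone operator $A$ on $H$ such that $0\in A0$ and $S(t)x\to0$ for every $x\in\overline{D(A)}$, while some proximal orbit (1.2) has no convergent subsequence.*

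*Proof.* We may take $H=L^2(\mathbb R)$, letting $A$ be the identity on an orthogonal complement in the general case. By rescaling $A$, we may assume that $c_n\le1$. Put $t_n=\sum_{i<n}c_i$ and apply Section 3 with $\nu=c_n/2$ on $[t_n,t_{n+1})$.

*Step 1: the operator.* By (3.13), Lemma 4.2 applies to the triples $(P-V,P+V,4\varepsilon(t))$, taken over all states, together with $(0,0,0)$. Let $R:H\to C$ be the resulting mapping and let $A_0$ have the graph (2.1). Then $0\in A_00$.

If $\xi\in A_0w$, then $R(w+\xi)=w-\xi$, and the conclusion of Lemma 4.2 becomes
$$\langle w-P,\xi+V\rangle\ge-\varepsilon(t).$$
In the language of [19], $-V$ belongs to the $\varepsilon(t)$-enlargement of $A_0$ at $P$.

Define the maximal monotone operator $Aw=A_0w+\zeta w$. Completing the square gives $\langle w-P,\zeta w\rangle\ge-\frac14\langle\zeta P,P\rangle$. By (3.16), every $\xi\in Aw$ and every state at time $t$ therefore satisfy
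$$\langle w-P,\xi+V\rangle\ge-2\varepsilon(t). \tag{5.1}$$
We also have
$$\langle w,\xi\rangle\ge\|\zeta w\|^2,\qquad w-\xi+\zeta w\in C. \tag{5.2}$$

*Step 2: all trajectories converge.* Let $x\in D(A)$, and let $z$ be given by (4.3). The pair $(z(t),\dot z(t))$ is a state for almost all $t$. By (5.1),
$$\tfrac{d}{dt}\|S(t-a)x-z(t)\|^2\le4\varepsilon(t)$$
almost everywhere within each stage. At the end of stage $j$, the curve $z$ jumps by at most $2^{1-j}$. Applying Lemma 4.3 stage by stage, we obtain
$$\lim_{t\to\infty}\|S(t)x\|\le\|x-rU_{s(a)}f\|+2\Big(\int_a^\infty\varepsilon\Big)^{1/2}+5\cdot2^{-j(a)}. \tag{5.3}$$

Put $w(t)=S(t)x$. By (5.2), $\int_0^\infty\|\zeta w\|^2dt<\infty$, and $p:=\dot w+w+\zeta w$ belongs to $C$ almost everywhere. We have
$$w(t)=e^{-t}x+\int_0^te^{\tau-t}p(\tau)\,d\tau-\int_0^te^{\tau-t}\zeta w(\tau)\,d\tau.$$
The middle term lies in $C$, because $0\in C$, and the other two tend to zero. Hence $\operatorname{dist}(w(t),C)\to0$.

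Choose $\tau_n\to\infty$ with $\|\zeta w(\tau_n)\|\to0$. By (5.3), Lemma 3.3 applies to $w_n=w(\tau_n)$. Since $\|w(t)\|$ is nonincreasing, $w(t)\to0$. Nonexpansivity extends this conclusion to all $x\in\overline{D(A)}$.

*Step 3: a proximal orbit follows $y$.* Let $(y(t),V(t))$ be the state of type (Y) with $j=j(t)$ and $d=d(t)$. Start (1.2) at $x_0=y(0)$, and put
$$D_n=\|x_n-y(t_n)\|,\qquad e_n=\|y(t_{n+1})-c_nV(t_{n+1})-y(t_n)\|.$$
Write $x_n=x_{n+1}+c_n\xi_n$ with $\xi_n\in Ax_{n+1}$. By (5.1),
$$(D_n+e_n)^2\ge\big\|x_{n+1}-y(t_{n+1})+c_n\big(\xi_n+V(t_{n+1})\big)\big\|^2\ge D_{n+1}^2-4c_n\varepsilon(t_{n+1}).$$
Thus
$$D_{n+1}\le\Big(D_n^2+4\int_{t_n}^{t_{n+1}}\hat\varepsilon\Big)^{1/2}+e_n.$$

Suppose that $[t_n,t_{n+1}]$ lies in a coasting phase of stage $j$. Put $h=c_nv$, $g=\phi_{j,d(t_{n+1})}$, and $\Delta_n=d(t_{n+1})-d(t_n)=h^2/2$. By (4.6),
$$\begin{aligned}e_n&=\|g+hg'-U_{-h}(g-\Delta_n\phi_j'')\|\\&\le\Delta_n\big(\|g''-\phi_j''\|+\|\phi_j''-U_{-h}\phi_j''\|+\tfrac13h\|g'''\|\big)\le3\Delta_n.\end{aligned}$$

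If $[t_n,t_{n+1}]$ lies in a braking phase, then $V=\dot y$ there, and (3.12) gives $e_n\le3B_jv_0^2c_n$.

Finally, if a phase of stage $j$ ends in $(t_n,t_{n+1}]$, then $e_n$ is at most $2\delta_j$ plus the jump of $y$, if there is one.

Summing as in Section 4, we find that $\sum e_n=O(\sigma)$. By Lemma 4.3, (4.7) holds when $J$ is large enough, and (P) completes the proof. $\square$

Theorems 2.1 and 2.2 are now proved in full.

## 6. Examples which do not depend on the parameters

The examples above were adapted to a given parameter sequence. Those obtained from constant sequences work for whole ranges of parameters at once.

**Theorem 6.1.** *Let $H$ be an infinite-dimensional Hilbert space.*

(i) *There is a nonexpansive $T:H\to H$, all of whose orbits converge to $0$, with the following property. For each $\Lambda\in(0,1)$ there is a ball of radius $1/4$ such that no averaged orbit which starts in it, with $\lambda_n\in[0,\Lambda]$ and $\sum\lambda_n=\infty$, has a convergent subsequence.*

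(ii) *There is a maximal monotone operator on $H$, all of whose trajectories converge to $0$, with the following property. Whenever $0<c_-\le c_+<\infty$, there is a ball of radius $1/4$ such that no proximal orbit which starts in it, with $c_n\in[c_-,c_+]$, has a convergent subsequence.*

We need a comparison estimate in the spirit of the asymptotic equivalence results of [8, 15, 16].

**Lemma 6.2.** *Let $A$ be monotone, let $\eta_i:=p_i-p_{i+1}\in Ap_{i+1}$ for $i\ge0$, and let $\bar p$ be the piecewise linear function with $\bar p(i)=p_i$. Suppose that $\alpha,\beta>0$ and*
$$x_{n+1}=x_n-h_n\xi_n,\qquad \xi_n\in A(x_n-c_n\xi_n),\qquad 0\le h_n\le2(c_n-\alpha),\qquad c_n\le\beta.$$
*Then, for every integer $m\ge0$ and $\tau_n=m+\sum_{i<n}h_i$,*
$$\|x_n-\bar p(\tau_n)\|^2\le\|x_0-p_m\|^2+\frac{(\beta+1)^2}{2\alpha}\sum_{i\ge m}\|\eta_i\|^2. \tag{6.1}$$

*Proof.* Let $\bar x$ be the piecewise linear function with $\bar x(\tau_n)=x_n$. For $t\in(\tau_n,\tau_{n+1})\cap(i,i+1)$, put
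$$\theta=c_n-(t-\tau_n)\in[-\beta,\beta],\qquad \tilde\theta=i+1-t\in[0,1].$$
Then $\xi_n\in A(\bar x-\theta\xi_n)$ and $\eta_i\in A(\bar p-\tilde\theta\eta_i)$. By monotonicity,
$$\tfrac12\tfrac{d}{dt}\|\bar x-\bar p\|^2\le\langle\xi_n-\eta_i,\ \tilde\theta\eta_i-\theta\xi_n\rangle\le(\alpha-\theta)\|\xi_n\|^2+\frac{(\beta+1)^2}{4\alpha}\|\eta_i\|^2.$$
The mean value of $\theta$ over $(\tau_n,\tau_{n+1})$ is $c_n-h_n/2\ge\alpha$. Integration from $m$ to $\tau_n$ gives (6.1). $\square$

*Proof of Theorem 6.1.* For (i), take the mapping $T$ and the averaged orbit $\{p_i\}$ constructed in Theorem 4.1 for the constant parameter $1/2$. Let $A$ be given by (2.1) with $R=T$. Every averaged orbit with $\lambda_n\le\Lambda$ satisfies the assumptions of Lemma 6.2 with
$$\xi_n=\tfrac12(x_n-Tx_n),\qquad h_n=2\lambda_n,\qquad c_n=\beta=1,\qquad \alpha=1-\Lambda.$$
For (ii), take the operator $A$ and the proximal orbit $\{p_i\}$ constructed in Theorem 5.1 for the constant step $1$. Then Lemma 6.2 applies with $h_n=c_n$, $\alpha=c_-/2$, and $\beta=c_+$.

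In both cases $\tau_n\to\infty$ and $0\in A0$. Monotonicity gives $\|p_{i+1}\|^2+\|\eta_i\|^2\le\|p_i\|^2$, so $\sum\|\eta_i\|^2<\infty$. Choose $m$ such that the last term of (6.1) is at most $1/16$. If $\|x_0-p_m\|\le1/4$, then $\|x_n-\bar p(\tau_n)\|\le1/2$ for all $n$.

The sequence $\{p_i\}$ satisfies (4.7), and $\eta_i\to0$. Hence $\limsup\|x_n-y(a_n)\|\le3/4$ for suitable $a_n\to\infty$. By (P), $\{x_n\}$ has no convergent subsequence. $\square$

## References

[1] D. Butnariu, S. Reich, and A. J. Zaslavski, "Convergence to fixed points of inexact orbits of Bregman-monotone and of nonexpansive operators in Banach spaces," in *Fixed Point Theory and Its Applications*, pp. 11–32, Yokohama Publishers, Yokohama, Japan, 2006.

[2] E. Pustylnik, S. Reich, and A. J. Zaslavski, "Convergence to compact sets of inexact orbits of nonexpansive mappings in Banach and metric spaces," *Fixed Point Theory and Applications*, vol. 2008, Article ID 528614, 2008.

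[3] W. R. Mann, "Mean value methods in iteration," *Proceedings of the American Mathematical Society*, vol. 4, pp. 506–510, 1953.

[4] M. A. Krasnosel'skii, "Two remarks on the method of successive approximations," *Uspekhi Matematicheskikh Nauk*, vol. 10, no. 1, pp. 123–127, 1955.

[5] S. Reich, "Weak convergence theorems for nonexpansive mappings in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 67, pp. 274–276, 1979.

[6] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[7] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[8] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

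[9] J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$," *Journal of Functional Analysis*, vol. 28, pp. 369–376, 1978.

[10] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[11] H. H. Bauschke, E. Matoušková, and S. Reich, "Projection and proximal point methods: convergence results and counterexamples," *Nonlinear Analysis*, vol. 56, pp. 715–738, 2004.

[12] H. H. Bauschke and Tran Thanh Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.

[13] G. B. Passty, "Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing," *Houston Journal of Mathematics*, vol. 7, pp. 103–110, 1981.

[14] T. Sugimoto and M. Koizumi, "On the asymptotic behavior of a nonlinear contraction semigroup and the resolvent iteration," *Proceedings of the Japan Academy, Series A*, vol. 59, pp. 238–240, 1983.

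[15] J. Peypouquet and S. Sorin, "Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time," *Journal of Convex Analysis*, vol. 17, pp. 1113–1163, 2010.

[16] A. Contreras and J. Peypouquet, "Asymptotic equivalence of evolution equations governed by cocoercive operators and their forward discretizations," *Journal of Optimization Theory and Applications*, vol. 182, pp. 30–48, 2019.

[17] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, The Netherlands, 1973.

[18] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *American Journal of Mathematics*, vol. 67, pp. 83–93, 1945.

[19] R. S. Burachik, A. N. Iusem, and B. F. Svaiter, "Enlargement of monotone operators with applications to variational inequalities," *Set-Valued Analysis*, vol. 5, pp. 159–180, 1997.
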